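\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Fully distributed consensus of stochastic multi-agent systems at every achievable mean square rate under directed topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines the mean square consensus rates that fully distributed protocols can attain for identical linear agents with state-multiplicative noise driven by a common Brownian motion. We prove that a rate is attainable by a centralized, locally square integrable input if and only if a shifted stochastic algebraic Riccati equation has a positive definite solution. Every such rate is then attained, in mean square and almost surely, by an adaptive protocol that uses only relative measurements and no information about the network. The directed graph may be fixed or may switch nonanticipatively without dwell time, provided that its weights are bounded and that at every instant it contains a spanning tree with weights bounded away from zero. The inputs decay at the same rate, and the coupling gains converge to limits with doubly exponential tails. The design takes each gain to be the logarithm of an accumulated local error. Sufficient conditions on the zero dynamics extend the result to moments of any positive order. Examples show that the existing protocol for directed graphs can fail to have any exponential mean square rate, and that joint connectivity is not sufficient.
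\end{abstract}

\section{Introduction}
Consensus is the basic coordination task of multi-agent systems (MASs). For agents with unstable dynamics, a constant coupling gain has to be selected from spectral information about the whole network, which an individual agent does not have. Fully distributed protocols avoid this difficulty by letting each agent adapt its own gain.

For deterministic linear agents, such protocols were developed for undirected graphs in \cite{li2013}, for directed graphs in \cite{li2015,lv2016}, and with output feedback in \cite{lv2015}. The designs for directed graphs compensate for asymmetry by an additional state-dependent gain, and their analysis rests on a diagonal scaling of a fixed Laplacian matrix. Stabilization by diagonal adaptive gains is studied in \cite{sun2021}. For switching networks, deterministic strict-feedback agents are treated without dwell time in \cite{wu2023}. Noise-free controllable agents with random link failures are treated in \cite{xu2026}, where the agents exchange reachability information.

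For stochastic MASs, the adaptive designs in \cite{gu2020,li2022} require undirected interactions among the nodes or followers. The closest work to ours is that of Hou, Zong and He \cite{hou2026}. Their main result, Theorem IV.1, states that a fully distributed protocol gives mean square (m.s.) and almost sure (a.s.) consensus on a fixed directed graph with a spanning tree, whenever a stochastic algebraic Riccati equation (SARE) has a solution $P>0$. That result is asymptotic. They obtain an exponential rate, namely $1/\lambda_{\max}(P)$, only for undirected graphs.

Two questions therefore remain. Can a fully distributed protocol with convergent gains achieve exponential m.s. consensus on directed graphs? If so, how much of the rate is lost in comparison with centralized control? The state-dependent gain is an obstacle here. It leads to Lyapunov functions of degree higher than two, whereas the SARE controls only second moments. Moreover, an adaptive gain can settle close to the stability boundary on rare sample paths, and these paths can dominate the second moment.

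We show that the first answer is affirmative and that no rate is lost. The contributions, for the agent model of \cite{hou2026}, are the following.

i) A protocol with logarithmic gains is proposed. It attains every m.s. rate that an admissible centralized input can attain, and these rates are characterized by a shifted SARE (Theorem \ref{thm-ms}). The same rate holds almost surely and for the inputs, and the gains converge. The hypotheses of \cite[Theorem IV.1]{hou2026} always allow a positive rate. The graph may also switch, as long as it has a spanning tree at all times with uniform bounds on the weights (Assumption \ref{ass}).

ii) Exponential consensus in the $p$th moment is proved for any $p>0$ for which the zero dynamics are exponentially $p$th moment stable (Theorem \ref{thm-p}). This gives a.s. consensus for some agents that are not m.s. stabilizable. If neighbors exchange one auxiliary variable, it also covers output feedback and control-dependent noise.

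iii) Two limitations are established. The directed-graph protocol of \cite{hou2026} can have no positive m.s. rate, even for two scalar agents, so a different protocol is needed (Proposition \ref{prop-old}). The spanning tree condition cannot be replaced by joint connectivity (Proposition \ref{prop-joint}).

Section \ref{sec2} formulates the problem, and Section \ref{sec3} shows that the closed loop is well posed. Section \ref{sec4} contains the main results. Section \ref{sec5} gives examples and counterexamples, and Section \ref{sec6} concludes.

\textbf{Notations:} $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the induced matrix norm. We write $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$, and $\lfloor a\rfloor$ is the integer part of $a$. The complete probability space $(\Omega,\mathcal F,\PP)$ carries a filtration $\{\mathcal F_t\}$ with the usual conditions and a scalar $\{\mathcal F_t\}$-Brownian motion $w$. The letter $M$ denotes a deterministic positive constant, independent of time, whose value may change from one occurrence to the next.

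\section{Problem Formulation}\label{sec2}
Consider $N\ge2$ agents
\begin{equation}\label{agent}
dx_i(t)=[Ax_i(t)+Bu_i(t)]dt+Cx_i(t)dw(t),\qquad i=1,\dots,N,
\end{equation}
with $x_i\in\R^n$, $u_i\in\R^m$ and deterministic initial values. We assume that $B$ has full column rank. This is no restriction when $B\neq0$, since $B$ can be replaced by a matrix of full column rank with the same $BB^T$, and hence the same range.

The graph at time $t$ has weights $a_{ij}(t)\ge0$. It has an edge from $j$ to $i$ when $a_{ij}(t)>0$. Agent $i$ measures
\[
\xi_i(t)=\sum_{j=1}^Na_{ij}(t)\big(x_i(t)-x_j(t)\big).
\]

\begin{assumption}\label{ass}
The weights are progressively measurable. There are constants $0<\underline a\le\bar a$ such that, at every time and on every sample path, all weights are at most $\bar a$ and the edges of weight at least $\underline a$ contain a directed spanning tree.
\end{assumption}

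Every fixed directed graph with a spanning tree satisfies this assumption. In general the tree and its root may change with time and may depend on the past of the noise. The agents do not know $N$, $\underline a$ or $\bar a$.

\begin{definition}
An input $u=[u_1^T,\dots,u_N^T]^T$ is \emph{admissible} if it is progressively measurable and $\E\int_0^t|u|^2ds<\infty$ for all $t$. It achieves \emph{m.s. consensus with rate $\gamma\ge0$} if $e^{\gamma t}\E|x_i(t)-x_j(t)|^2\to0$ for all $i,j$. It achieves \emph{a.s. consensus with rate $\gamma$} if $e^{\gamma t}|x_i(t)-x_j(t)|^2\to0$ a.s. for all $i,j$.
\end{definition}

The case $\gamma=0$ is the notion of consensus in \cite{hou2026}. An admissible input may be centralized: it may use all states and the noise itself.

For directed graphs, the protocol of \cite{hou2026} is
\begin{equation}\label{old}
u_i=-\rho_iB^TP\xi_i,\qquad \rho_i=k_1c_i\Big(k_2+\frac{\sigma_i}{c_i}\Big)^{\mu},\qquad \sigma_i=\xi_i^TP\xi_i,\qquad \dot c_i=|B^TP\xi_i|^2,
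\end{equation}
where $\mu\ge1$ and $P>0$ solves the SARE \eqref{sare} below with $\gamma=0$. We propose instead
\begin{equation}\label{protocol}
u_i=-g(c_i)H\xi_i,\qquad \dot c_i=1\wedge\big(\theta_ie^{\gamma t/2}|H\xi_i|\big)^{\nu},\qquad c_i(0)\ge1,
\end{equation}
where $H\in\R^{m\times n}$ satisfies $HB=I_m$, $\gamma\ge0$, $\theta_i>0$, $\nu>0$, and
\[
g(c)=\ln c\quad\text{if }\nu\ge1,\qquad g(c)=\lfloor\ln c\rfloor\quad\text{if }\nu<1.
\]
For m.s. consensus we take $\nu=2$. The rounding for $\nu<1$ serves only to ensure uniqueness of solutions. The exponential weight is borrowed from the undirected design of \cite{hou2026}, which was inspired by \cite{li2022}. The factors $\theta_i$ are arbitrary, so the agents need no common time origin. Agent $i$ uses only the $m$-dimensional signal $H\xi_i$.

Let $\vartheta_i=x_i-\frac1N\sum_jx_j$ and $\bar u=\frac1N\sum_ju_j$. The stacked error $\vartheta$ lies in the subspace $\mathbb X=\{\vartheta\in\R^{nN}:\sum_i\vartheta_i=0\}$, and
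\begin{equation}\label{error}
d\vartheta_i=[A\vartheta_i+B(u_i-\bar u)]dt+C\vartheta_idw,\qquad \xi_i=\sum_ja_{ij}(\vartheta_i-\vartheta_j).
\end{equation}

\section{Existence and uniqueness of the closed-loop solution}\label{sec3}
The saturation in \eqref{protocol} bounds the gains on each finite interval, so no Lyapunov function is needed for global existence. We use the standard fact that an It\^o equation has a unique solution on $[0,\tau]$ if its coefficients are progressively measurable, locally Lipschitz and of linear growth, uniformly in time and in the sample point \cite[Theorem 3.1.1]{liu2015}.

\begin{lemma}\label{lem-exist}
Under Assumption \ref{ass}, the system \eqref{agent}, \eqref{protocol} has a unique global solution. It satisfies $c_i(0)\le c_i(t)\le c_i(0)+t$, and its input is admissible. If $\vartheta(0)=0$, then $\vartheta\equiv0$. Otherwise, a.s., $\vartheta(t)\ne0$ for all $t$.
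\end{lemma}

\begin{proof}
The bounds on $c_i$ hold for any solution, since $0\le\dot c_i\le1$. Fix $\tau>0$.

If $\nu\ge1$, replace $g(c_i)$ by $\ln((c_i\vee1)\wedge(c_i(0)+\tau))$. This does not change the solutions on $[0,\tau]$, and the fact quoted above applies to the pair $(x,c)$.

If $\nu<1$, the gains of any solution stay constant until the first time that some $\ln c_i$ reaches its next integer. Up to this stopping time, $x$ solves a linear equation with bounded coefficients and $c$ is obtained by integration, so both exist and are unique. We restart from that time with the new gains. There are at most $\sum_i\ln(c_i(0)+\tau)$ restarts in $[0,\tau]$.

In both cases $x$ and $\vartheta$ solve homogeneous linear equations whose coefficients are bounded on $[0,\tau]$ by a deterministic constant. Thus their second moments are bounded on $[0,\tau]$, the input is admissible, and $\vartheta(0)=0$ implies $\vartheta\equiv0$. If $\vartheta(0)\neq0$, then $\ln|\vartheta|$ has bounded drift and diffusion coefficients on $[0,\tau]$ before the first zero of $\vartheta$. It therefore cannot tend to $-\infty$ in finite time.
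\end{proof}

\section{Fully distributed exponential consensus for stochastic MASs}\label{sec4}
We use the splitting into output and zero dynamics that is classical in high-gain adaptive control \cite{ilchmann1993}. Let the columns of $W$ be a basis of $\ker H$. Since $HB=I_m$, there is a unique matrix $S$ with
\[
WS+BH=I_n,\qquad SW=I_{n-m},\qquad SB=0.
\]
Put $z_i=S\vartheta_i$ and $y_i=H\vartheta_i$, so that $\vartheta_i=Wz_i+By_i$. Let $z$ and $y$ be the stacked vectors. The \emph{zero dynamics} of one agent and their $p$th moment exponent are given by
\begin{equation}\label{zero}
d\Phi=A_0\Phi\,dt+C_0\Phi\,dw,\quad \Phi(0)=I_{n-m},\qquad \Lambda(p)=\limsup_{t\to\infty}\frac1t\ln\E\|\Phi(t)\|^p,
\end{equation}
where $A_0=SAW$ and $C_0=SCW$. If $m=n$, set $\Lambda(p)=-\infty$. The exponent does not depend on the network.

\subsection{Consensus in the $p$th moment under directed topologies}
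Three lemmas are needed. They concern the graph, the gains and the agent, respectively. For an even integer $q$ and $y_1,\dots,y_N\in\R^m$, define
\[
F(y)=\sum_{l=1}^m\sum_{i,j=1}^N(y_{il}-y_{jl})^q,
\]
and let $\nabla_iF$ be its gradient with respect to $y_i$. Then
\begin{equation}\label{gradF}
\sum_i\nabla_iF=0,\qquad |\nabla_iF|\le MF^{1-1/q}.
\end{equation}
Consensus of single integrators on switching graphs is classical \cite{moreau2004}, and so is the use of sums of even powers as common Lyapunov functions \cite{molchanov1989}. We need the following explicit form.

\begin{lemma}\label{lem-graph}
There is $q_0=q_0(N,\underline a,\bar a)$ such that, for every even $q\ge q_0$, all weights allowed by Assumption \ref{ass} and all $y$,
\begin{equation}\label{graph}
\sum_i\nabla_iF(y)^Tv_i\ge F(y),\qquad\text{where } v_i=\sum_ka_{ik}(y_i-y_k).
\end{equation}
\end{lemma}

\begin{proof}
Put $M_0=(N^2+2N^3\bar a)/(2\underline a)$, $d_0=0$ and $d_{s+1}=d_s+M_0e^{2d_s}$. Take $q_0=2d_{N-1}+1$.

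Both sides of \eqref{graph} are sums over the coordinates, so let $m=1$. They vanish for constant $y$, are homogeneous of degree $q$, and are invariant under translation and under $y\mapsto-y$. We may thus assume that $\min_iy_i=0$, that $\max_iy_i=1$, and that the root of the spanning tree has value at most $1/2$.

The left side of \eqref{graph} equals $2\sum_{i,j,k}a_{ik}T_{ijk}$, where, by convexity,
\[
T_{ijk}:=q(y_i-y_j)^{q-1}(y_i-y_k)\ge(y_i-y_j)^q-(y_k-y_j)^q\ge-1.
\]
Suppose that \eqref{graph} fails. Since $F\le N^2$, we get $T_{ijk}\le M_0$ whenever $a_{ik}\ge\underline a$. Choosing $j$ with $y_j=0$ gives
\begin{equation}\label{edge}
qy_i^{q-1}(y_i-y_k)\le M_0\qquad\text{whenever $k$ is the parent of $i$ in the tree.}
\end{equation}
Start at a node $i_0$ with $y_{i_0}=1$, and let $i_{s+1}$ be the parent of $i_s$. The root is reached in at most $N-1$ steps. If $y_{i_s}\ge1-d_s/q$, then $y_{i_s}^{q-1}\ge e^{-2d_s}$, because $1-x\ge e^{-2x}$ on $[0,1/2]$. Then \eqref{edge} gives $y_{i_{s+1}}\ge1-d_{s+1}/q$. By induction, the root has value at least $1-d_{N-1}/q>1/2$, a contradiction.
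\end{proof}

The second lemma is the reason for the logarithm in \eqref{protocol}. We shall compare every gain with the common value $\ln\bar c$, where $\bar c=\sum_ic_i$. The mismatch $\ln(\bar c/c_i)$ can be large. However, its integral against $dc_i$ is at most of order $\bar c$, and the same is true of its powers.

\begin{lemma}\label{lem-gain}
Let $q>1$, and let $c_1,\dots,c_N:[0,\infty)\to[1,\infty)$ be nondecreasing and locally absolutely continuous. Define
\[
\varphi_i=\frac{(1+\ln(\bar c/c_i))^q}{(\ln\bar c)^{q-1}},\qquad J(t)=\sum_i\int_0^t\varphi_i(s)\dot c_i(s)ds.
\]
For every $\epsilon>0$ there is $M_\epsilon$, depending only on $\epsilon$, $q$ and $N$, such that $J(t)\le\epsilon\bar c(t)+M_\epsilon$ for all $t$.
\end{lemma}

\begin{proof}
Let $b=\bar c(t)$. For $s\le t$ we have $1+c_i(s)\le\bar c(s)\le b$. The substitution $\sigma=c_i(s)/b$ therefore gives
\[
J(t)\le Nb\int_{1/b}^1\frac{(1-\ln\sigma)^q}{(\ln(1+b\sigma))^{q-1}}d\sigma .
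\]
The integrand is at most $(1-\ln\sigma)^q/(\ln2)^{q-1}$, which is integrable on $(0,1)$. Hence the integral is bounded in $b$, and it tends to zero as $b\to\infty$ by dominated convergence.
\end{proof}

Let $\mathfrak L_0$ be the generator of the uncontrolled system $d\vartheta=(I_N\otimes A)\vartheta dt+(I_N\otimes C)\vartheta dw$ on $\mathbb X$. The function $Z$ in the next proof is Khasminskii's homogeneous Lyapunov function \cite{khasminskii2012}.

\begin{lemma}\label{lem-agent}
Let $p>0$ and $\lambda\in\R$ satisfy $\Lambda(p)<-p\lambda$, and let $q\ge p+2$ be even. There is a function of the form $R(\vartheta)=(Y(z)+F(y))^{1/q}$, with $Y\ge0$, that is homogeneous of degree one and is positive and $C^2$ on $\mathbb X\setminus\{0\}$, with the following property. For some constants $\alpha,K>0$ and $r\in(p,p+1]$,
\begin{equation}\label{psi}
\Psi_\kappa:=\lambda+\frac{\mathfrak L_0R^\kappa}{\kappa R^\kappa}\le-\alpha+K\frac{F}{R^q}\qquad\text{on }\mathbb X\setminus\{0\},\quad 0<\kappa\le r .
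\end{equation}
\end{lemma}

\begin{proof}
First let $m<n$. Choose $\tau>0$ with $e^{p\lambda\tau}\E\|\Phi(\tau)\|^p\le1/2$. Write $\bar\Phi=I_N\otimes\Phi$ and define
\[
Z(z)=\int_0^\tau e^{p\lambda t}\E|\bar\Phi(t)z|^pdt .
\]
Both $\Phi$ and $\Phi^{-1}$ solve linear equations, so the suprema of their norms on $[0,\tau]$ have moments of all orders. Hence $Z$ is positive and $C^2$ for $z\ne0$, it is homogeneous of degree $p$, and Dynkin's formula applies to it. By the Markov property,
\[
e^{p\lambda h}\E Z(\bar\Phi(h)z)=\int_h^{\tau+h}e^{p\lambda t}\E|\bar\Phi(t)z|^pdt.
\]
Differentiating at $h=0$ gives
\begin{equation}\label{Z}
\mathfrak L_zZ+p\lambda Z\le-\tfrac12|z|^p,\qquad z\neq0,
\end{equation}
where $\mathfrak L_z$ is the generator of $\bar\Phi(t)z$.

Set $Y=Z^{q/p}$. It is homogeneous of degree $q>2$, so it is $C^2$ also at $z=0$. On $\mathbb X$, $F$ vanishes only when $y=0$. Thus $R$ has the stated positivity and regularity. Moreover,
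\[
\Psi_\kappa=\lambda+\mathfrak L_0\ln R+\frac\kappa2\big[(\nabla\ln R)^T(I_N\otimes C)\vartheta\big]^2 .
\]
This function is homogeneous of degree zero, jointly continuous in $(\kappa,\vartheta)$, and nondecreasing in $\kappa$.

Consider a point $\vartheta\ne0$ with $y=0$. There $F$ and its first two derivatives vanish, so $R^p$ and $Z(z)$ agree up to second order. Also $SA\vartheta_i=A_0z_i$ and $SC\vartheta_i=C_0z_i$. Therefore $\mathfrak L_0R^p=\mathfrak L_zZ$ at this point, and \eqref{Z} gives $\Psi_p\le-|z|^p/(2pZ)<0$. By compactness, there are $\alpha>0$ and $r\in(p,p+1]$ with $\Psi_r\le-2\alpha$ on $\{R=1,\ y=0\}$. If $m=n$, take $Y=0$, $\alpha=1$ and $r=p+1$; the last set is then empty.

In both cases $F$ is bounded away from zero on the compact set $\{R=1,\ \Psi_r\ge-\alpha\}$. Hence $\Psi_r\le-\alpha+KF$ on $\{R=1\}$ for large $K$. Homogeneity and monotonicity in $\kappa$ give \eqref{psi}.
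\end{proof}

\begin{theorem}\label{thm-p}
Suppose that Assumption \ref{ass} holds, and let $p\ge\nu$. For all initial values, the closed-loop system \eqref{agent}, \eqref{protocol} has the following properties.

(I) $\displaystyle\limsup_{t\to\infty}\frac1t\ln\E|\vartheta(t)|^p\le\Lambda(p)\vee(-p\gamma/2)$.

(II) If $\Lambda(p)<-p\gamma/2$, then $e^{\gamma t/2}(|\vartheta(t)|+|u(t)|)\to0$ a.s., and
\begin{equation}\label{conv}
\lim_{t\to\infty}\E\sup_{s\ge t}\Big[e^{\gamma s/2}\big(|\vartheta(s)|+|u(s)|\big)\Big]^p=0 .
\end{equation}
In this case each $c_i(t)$ converges a.s. to a finite limit, and for some $\beta>0$,
\begin{equation}\label{tail}
\E e^{\beta c_i(\infty)}<\infty,\qquad i=1,\dots,N .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{lem-exist}, we may assume that $\vartheta$ never vanishes. Fix $\lambda\le\gamma/2$ with $\Lambda(p)<-p\lambda$, and an even $q\ge q_0\vee(p+2)$. Take $R,\alpha,K,r$ from Lemma \ref{lem-agent} and $\varphi_i,J$ from Lemma \ref{lem-gain}. Note that $H\xi_i$ is the vector $v_i$ of Lemma \ref{lem-graph}. By homogeneity, $|\vartheta|\le MR$ and $|v_i|\le MR$. Define
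\[
X(t)=e^{\lambda t}R(\vartheta(t)),\qquad U=1+X^\nu+X^r .
\]

Step 1: We estimate the drift of $X^\kappa$ for $\kappa\in\{\nu,r\}$. Since $SB=0$ and $HB=I_m$, the input acts on $R$ only through $F$. The term $\bar u$ in \eqref{error} drops out by \eqref{gradF}. By It\^o's formula and \eqref{psi}, the drift of $X^\kappa$ is
\begin{equation}\label{drift1}
\kappa X^\kappa\Big[\Psi_\kappa-\frac1{qR^q}\sum_ig(c_i)\nabla_iF^Tv_i\Big]\le\kappa X^\kappa\Big[-\alpha+\frac{\Delta}{qR^q}\Big],
\end{equation}
where $\Delta=qKF-\sum_ig(c_i)\nabla_iF^Tv_i$. Put $\ell=\ln\bar c\ge\ln2$. Multiplying \eqref{graph} by $qK+\ell$ yields
\[
\Delta\le-\ell F+\sum_i\big(qK+\ell-g(c_i)\big)\nabla_iF^Tv_i .
\]
We have $0\le\ell-g(c_i)\le1+\ln(\bar c/c_i)$. Hence, by \eqref{gradF},
\[
\Delta\le-\ell F+\sum_iF^{1-1/q}b_i,\qquad b_i=M\big(1+\ln(\bar c/c_i)\big)|v_i| .
\]
By considering separately the cases $b_i\le\ell F^{1/q}/N$ and $b_i>\ell F^{1/q}/N$, we see that $F^{1-1/q}b_i\le\ell F/N+(N/\ell)^{q-1}b_i^q$. Therefore
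\begin{equation}\label{Delta}
\Delta\le M\sum_i\varphi_i|v_i|^q .
\end{equation}

Step 2: We construct a supermartingale. Since $|v_i|\le MR$, $\nu\le\kappa\le q$ and $\lambda\le\gamma/2$,
\begin{equation}\label{charge}
X^\kappa\frac{|v_i|^q}{R^q}\le M\big[X^\kappa\wedge(e^{\lambda t}|v_i|)^\kappa\big]\le MU\big[1\wedge(e^{\gamma t/2}|v_i|)^\nu\big]\le MU\dot c_i .
\end{equation}
Also $X^\nu+X^r\ge\frac13U(1\wedge X^\nu)$, as one checks separately for $X<1$ and $X\ge1$. Put $\alpha_1=\alpha\nu/6$. By \eqref{drift1}--\eqref{charge}, there is a constant $M_1>0$ such that the drift of $U$ is at most
\[
U\big[-2\alpha_1(1\wedge X^\nu)+M_1\dot J\,\big].
\]
Consequently,
\begin{equation}\label{Xi}
\Xi(t)=U(t)\exp\big(2\alpha_1\Theta(t)-M_1J(t)\big),\qquad \Theta(t)=\int_0^t(1\wedge X^\nu)ds,
\end{equation}
defines a positive continuous local supermartingale $\Xi$, which is a supermartingale by Fatou's lemma. In particular, $\Xi$ converges a.s. to a finite limit, and
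\begin{equation}\label{max}
\E\Xi(t)\le U(0),\qquad \PP\Big(\sup_{t\ge0}\Xi(t)\ge h\Big)\le U(0)/h\quad(h>0).
\end{equation}

Step 3: We prove (I). Lemmas \ref{lem-exist} and \ref{lem-gain} give the deterministic bound $J(t)\le\epsilon(\bar c(0)+Nt)+M_\epsilon$. Since $\nu\le p<r$, we have $X^p\le U\le\Xi e^{M_1J}$. Thus
\[
\limsup_{t\to\infty}\frac1t\ln\E|\vartheta(t)|^p\le-p\lambda+M_1N\epsilon .
\]
Let $\epsilon\to0$, and then take the supremum of the permitted values of $\lambda$.

Step 4: We prove (II). Now we may take $\lambda=\gamma/2$. Then $\dot c_i\le M(1\wedge X^\nu)$, so $\bar c(t)\le\bar c(0)+M_2\Theta(t)$ for a constant $M_2>0$. Lemma \ref{lem-gain} with $\epsilon=\alpha_1/(M_1M_2)$ gives $M_1J\le\alpha_1\Theta+M$. With $\beta=\alpha_1/M_2$, we obtain
\begin{equation}\label{key}
Ue^{\beta\bar c}\le MUe^{\alpha_1\Theta}\le M\Xi .
\end{equation}
Since $U\ge1$, \eqref{max} and monotone convergence give \eqref{tail} and $\Theta(\infty)<\infty$ a.s. The nondecreasing process $J$ then has a finite limit as well. By \eqref{Xi}, $U$ converges a.s., and hence so does $X$. The limit of $X$ is zero because $\Theta(\infty)<\infty$.

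Finally,
\[
e^{\gamma t/2}\big(|\vartheta(t)|+|u(t)|\big)\le Q(t):=M\big(1+\ln\bar c(t)\big)X(t),
\]
and $Q(t)\to0$ a.s. By \eqref{key}, $Q^r\le M\Xi$. As $p<r$, the tail bound in \eqref{max} implies $\E\sup_tQ(t)^p<\infty$. Dominated convergence gives \eqref{conv}.
\end{proof}

\begin{remark}
By \eqref{tail}, the applied gains satisfy $\PP(\sup_tg(c_i(t))>h)\le M\exp(-\beta e^h)$ for all $h$. The rate $\gamma$ and the protocol do not depend on the network. The constants $M$ and $\beta$ do, and the value of $q_0$ in Lemma \ref{lem-graph} grows very quickly with $N$. No claim of optimality is made for the transient.
\end{remark}

\begin{remark}
The Lyapunov function for \eqref{old} in \cite{hou2026} contains $\int_0^{\sigma_i}\rho_i\,d\sigma$. It\^o's formula then produces the nonnegative term $2(\partial\rho_i/\partial\sigma_i)(\xi_i^TPC\xi_i)^2$, which does not appear in the generator displayed in the proof of \cite[Theorem IV.1]{hou2026}. No result of that paper is used here. In the proof above, all second-order terms are contained in $\Psi_\kappa$.
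\end{remark}

\subsection{The achievable mean square rates}
For $\gamma\ge0$, consider the shifted SARE
\begin{equation}\label{sare}
\mathcal R_\gamma(P):=A^TP+PA+\gamma P-PBB^TP+C^TPC+I_n=0 .
\end{equation}
The following theorem is the main result. Its implication (a)$\Rightarrow$(b) is a version of the known relation between m.s. stabilizability and the SARE \cite{rami2000}. We include a proof because (a) allows arbitrary admissible inputs.

\begin{theorem}\label{thm-ms}
For each $\gamma\ge0$, the following statements are equivalent.

(a) For some $N\ge2$ and every initial state, there is an admissible input, possibly centralized, that achieves m.s. consensus of \eqref{agent} with rate $\gamma$.

(b) The SARE \eqref{sare} has a solution $P>0$.

(c) There is $H$ with $HB=I_m$ such that the protocol
\[
u_i=-(\ln c_i)H\xi_i,\qquad \dot c_i=1\wedge\big(\theta_i^2e^{\gamma t}|H\xi_i|^2\big)
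\]
achieves m.s. and a.s. consensus with rate $\gamma$, and satisfies \eqref{conv} with $p=2$ and \eqref{tail}. This holds for every $N\ge2$, every topology satisfying Assumption \ref{ass}, all $\theta_i>0$, all $c_i(0)\ge1$ and every initial state.

When (b) holds, one may take $H=(B^TPB)^{-1}B^TP$. The rates $\gamma\ge0$ for which these statements hold form an interval $[0,\gamma^*)$, where $\gamma^*\in[0,\infty]$ depends only on $(A,B,C)$.
\end{theorem}

\begin{proof}
Step 1: (b)$\Rightarrow$(c). Let $H=(B^TPB)^{-1}B^TP$. We claim that
\begin{equation}\label{Lambda2}
\Lambda(2)\le-\gamma-1/\lambda_{\max}(P).
\end{equation}
This is trivial if $m=n$. Otherwise put $P_0=W^TPW>0$. From $B^TPW=0$ and $WS+BH=I_n$, we get
\[
W^TP=P_0S,\qquad P=S^TP_0S+H^TB^TPBH\ge S^TP_0S .
\]
Thus $W^TPAW=P_0A_0$ and $W^TC^TPCW\ge C_0^TP_0C_0$. The identity $W^T\mathcal R_\gamma(P)W=0$ now gives
\[
A_0^TP_0+P_0A_0+C_0^TP_0C_0+\gamma P_0\le-W^TW\le-P_0/\lambda_{\max}(P).
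\]
It\^o's formula for $\operatorname{tr}(\Phi^TP_0\Phi)$ proves \eqref{Lambda2}. Theorem \ref{thm-p}(II) with $p=\nu=2$ gives (c).

Step 2: (c)$\Rightarrow$(a). The input of the protocol is admissible by Lemma \ref{lem-exist}.

Step 3: (a)$\Rightarrow$(b). For $k=1,\dots,n$, choose an initial state for which $x_1(0)-x_2(0)$ is the $k$th unit vector, and take an input as in (a). The processes $\delta_k=e^{\gamma t/2}(x_1-x_2)$ and $f_k=e^{\gamma t/2}(u_1-u_2)$ solve
\begin{equation}\label{shift}
d\delta=\big[(A+\tfrac\gamma2I_n)\delta+Bf\big]dt+C\delta\,dw .
\end{equation}
Choose $\tau>0$ with $\sum_k\E|\delta_k(\tau)|^2\le1/2$. By admissibility, $M_3=\sum_k\E\int_0^\tau(|\delta_k|^2+|f_k|^2)ds$ is finite.

By standard linear quadratic theory \cite[Chapter 6]{yong1999}, the equation $\dot\Pi=\mathcal R_\gamma(\Pi)$, $\Pi(0)=0$, has a global solution. Moreover, $\delta(0)^T\Pi(t)\delta(0)$ is the minimum of $\E\int_0^t(|\delta|^2+|f|^2)ds$ subject to \eqref{shift}. In particular, $\Pi$ is positive semidefinite and nondecreasing. The drift of $s\mapsto\delta_k(s)^T\Pi(t+\tau-s)\delta_k(s)$ is
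\[
|f_k+B^T\Pi(t+\tau-s)\delta_k|^2-|f_k|^2-|\delta_k|^2 .
\]
Integrating over $[0,\tau]$, taking expectations and summing over $k$, we find
\[
\operatorname{tr}\Pi(t+\tau)\le M_3+\tfrac12\|\Pi(t)\|\le M_3+\tfrac12\operatorname{tr}\Pi(t+\tau).
\]
Hence $\Pi$ is bounded, and it converges to some $P\ge0$ with $\mathcal R_\gamma(P)=0$. If $Pv=0$, then $0=v^T\mathcal R_\gamma(P)v\ge|v|^2$. Thus $P>0$.

Step 4: Statement (a) remains true when $\gamma$ is decreased. If (b) holds for $\gamma$, then \eqref{Lambda2} and Theorem \ref{thm-p}(II) give (c) for every rate in $[0,\gamma+1/\lambda_{\max}(P))$. The set of rates therefore has the form $[0,\gamma^*)$.
\end{proof}

\begin{remark}
The hypothesis on the agents in \cite{hou2026} is (b) with $\gamma=0$. For its solution $P$, Step 4 gives $\gamma^*\ge1/\lambda_{\max}(P)>0$. With the corresponding $H$, $\nu=2$ and $\gamma=1/\lambda_{\max}(P)$, Theorem \ref{thm-p}(I) also extends to directed graphs the bound $-1/\lambda_{\max}(P)$ on the m.s. exponent, which \cite{hou2026} gives for undirected graphs. The value $\gamma^*$ can be much larger. For instance, it is infinite whenever $m=n$.
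\end{remark}

\subsection{Extensions beyond the SARE}
Almost sure consensus does not require the SARE to be solvable.

\begin{corollary}\label{cor-as}
Suppose that Assumption \ref{ass} holds, that $m<n$, and that $\E\ln\|\Phi(\tau)\|<-\gamma\tau/2$ for some $\tau>0$. There is $\nu_0>0$, independent of the network, such that \eqref{protocol} with any $\nu\in(0,\nu_0]$ achieves a.s. consensus with rate $\gamma$ and satisfies \eqref{tail}.
\end{corollary}

\begin{proof}
Independence of increments and submultiplicativity of the norm give $\Lambda(p)\le\tau^{-1}\ln\E\|\Phi(\tau)\|^p$. The right side vanishes at $p=0$, where its derivative is $\tau^{-1}\E\ln\|\Phi(\tau)\|<-\gamma/2$. So $\Lambda(\nu)<-\nu\gamma/2$ for small $\nu>0$, and Theorem \ref{thm-p}(II) applies with $p=\nu$.
\end{proof}

Next, consider agents with control-dependent noise,
\begin{equation}\label{agentD}
dx_i=(Ax_i+Bu_i)dt+(Cx_i+Du_i)dw,
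\end{equation}
which measure only relative outputs $G(x_i-x_j)$. Here we allow each agent to send to its neighbors a variable $\eta_i$ with the dimension of the output.

\begin{corollary}\label{cor-out}
Suppose that Assumption \ref{ass} holds, and let $\gamma\ge0$ and $0<\nu\le p$. Suppose that one agent \eqref{agentD} with the controller $\dot\chi=A_c\chi+B_cGx$, $u=C_c\chi+D_cGx$ forms a closed loop whose $p$th moment exponent, defined as in \eqref{zero}, is less than $-p\gamma/2$. Then the protocol
\begin{align*}
u_i&=C_c\chi_i+D_c\eta_i,\qquad \dot\chi_i=A_c\chi_i+B_c\eta_i,\qquad \dot\eta_i=-g(c_i)v_i,\\
v_i&=\sum_ja_{ij}\big[\eta_i-\eta_j-G(x_i-x_j)\big],\qquad \dot c_i=1\wedge\big(\theta_ie^{\gamma t/2}|v_i|\big)^\nu,\qquad c_i(0)\ge1,
\end{align*}
gives $e^{\gamma t/2}|x_i-x_j|\to0$ a.s. and in the $p$th moment, and satisfies \eqref{tail}.
\end{corollary}

\begin{proof}
The augmented state $(x_i,\chi_i,\eta_i)$ obeys an equation of the form \eqref{agent}, with input $\dot\eta_i$ and input matrix $[0\ \ 0\ \ I]^T$. The protocol is \eqref{protocol} with $H=[-G\ \ 0\ \ I]$. We may take $W(x,\chi)=(x,\chi,Gx)$ and $S(x,\chi,\eta)=(x,\chi)$. The zero dynamics are then the closed loop of the single agent, so Theorem \ref{thm-p}(II) applies.
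\end{proof}

\section{Examples and counterexamples}\label{sec5}
\subsection{Two explicit designs}
The agents simulated in \cite{hou2026} have
\[
A=\begin{bmatrix}-0.5&0.1\\0&-20\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}0&0\\0&6.5\end{bmatrix}.
\]
Take $H=[h\ \ 1]$, $W=[1\ \ {-h}]^T$ and $S=[1\ \ 0]$. Then $A_0=-0.5-0.1h$ and $C_0=0$, so $\Lambda(p)=-p(0.5+0.1h)$. Given any $\gamma\ge0$, choose $h>5(\gamma-1)$ and $\nu=2$. Under Assumption \ref{ass}, this one protocol satisfies \eqref{conv} for all $p\ge2$. In particular, $\gamma^*=\infty$.

As a second example, let
\[
A=\begin{bmatrix}0&0\\1&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad H=[0\ \ 1].
\]
For every input, the first component of $x_i-x_j$ is its initial value times $e^{w(t)-t/2}$. If that value is nonzero, m.s. consensus is impossible, and so is a.s. consensus with a rate $\gamma\ge1$. On the other hand, $\Lambda(p)=p(p-1)/2$. By Theorem \ref{thm-p}(II), every a.s. rate $\gamma\in[0,1)$ is attained with $0<\nu<1-\gamma$.

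\subsection{The earlier protocol can have no exponential rate}
\begin{proposition}\label{prop-old}
Let $n=m=1$ and $A=B=C=1$, so that $\gamma^*=\infty$. Fix any $\mu\ge1$, $k_1,k_2>0$ and positive initial gains in \eqref{old}. There is a fixed two-agent graph with a spanning tree on which \eqref{old} gives
\[
\liminf_{t\to\infty}\frac1t\ln\E|x_2(t)-x_1(t)|^2\ge0\qquad\text{whenever }x_1(0)\ne x_2(0).
\]
\end{proposition}

\begin{proof}
Take $a_{12}=0$ and $a_{21}=a=1/(2Pk_1k_2^\mu c_2(0))$. Then $u_1=0$, and $\delta=x_2-x_1$ satisfies
\[
d\delta=(1-\tfrac12\varrho)\delta\,dt+\delta\,dw,\qquad \varrho=\frac{c_2}{c_2(0)}\Big(1+\frac{Pa^2\delta^2}{k_2c_2}\Big)^\mu\ge1,\qquad \dot c_2=P^2a^2\delta^2 .
\]
Hence
\[
\delta(t)^2=\delta(0)^2\exp\Big(2w(t)-\int_0^t(\varrho-1)ds\Big)\le\delta(0)^2e^{2w(t)},
\]
which also excludes explosion. For $\epsilon\in(0,1)$, define the event
\[
\Omega_t=\Big\{\sup_{s\le t}w(s)\le1,\quad\int_0^te^{2w(s)}ds\le\epsilon,\quad w(t)\ge-2\epsilon t\Big\}.
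\]
In this proof $M$ is independent of $\epsilon$. On $\Omega_t$ we have $\varrho(s)\le(1+M\epsilon)(1+Me^{2w(s)})$ for $s\le t$. Thus $\int_0^t(\varrho-1)ds\le M\epsilon t+M$, and
\[
\E\delta(t)^2\ge\delta(0)^2e^{-M\epsilon t-M}\,\PP(\Omega_t).
\]

Let $\mathbb Q$ be the law of Brownian motion with drift $-\epsilon$. On paths up to time $t$, Wiener measure has density $\exp(\epsilon w(t)+\epsilon^2t/2)$ with respect to $\mathbb Q$. So $\PP(\Omega_t)\ge e^{-2\epsilon^2t}\mathbb Q(\Omega_t)$. Since $w(t)/t\to-\epsilon$ under $\mathbb Q$,
\[
\liminf_{t\to\infty}\mathbb Q(\Omega_t)\ge\mathbb Q\Big(\sup_{s\ge0}w(s)\le1,\ \int_0^\infty e^{2w(s)}ds\le\epsilon\Big).
\]
The last probability is positive. Indeed, for large $L$, both $\sup_{s\ge1}(w(s)-w(1))$ and $\int_1^\infty e^{2(w(s)-w(1))}ds$ are at most $L$ with positive probability. The path on $[0,1]$ is independent of this event, and its law has full support. With positive probability it therefore satisfies $\sup_{s\le1}w(s)\le1$, $\int_0^1e^{2w}ds\le\epsilon/2$, $w(1)\le-L$ and $Le^{2w(1)}\le\epsilon/2$.

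We conclude that $\liminf_tt^{-1}\ln\E\delta(t)^2\ge-M\epsilon-2\epsilon^2$. Let $\epsilon\to0$.
\end{proof}

\subsection{Joint connectivity is not sufficient}
Consider two agents whose bidirectional link is alternately present for $\tau$ time units and absent for one time unit. An agent that uses only relative measurements and messages from its neighbor learns nothing during an outage. Its input during an outage that starts at $t_0$ is therefore $\mathcal F_{t_0}$-measurable.

\begin{proposition}\label{prop-joint}
For every $\tau>0$, there are matrices $(A,B,C)$ with $\gamma^*>0$ and an initial state from which no admissible input with this measurability property achieves m.s. consensus.
\end{proposition}

\begin{proof}
For $b\in(0,1/2)$, let
\[
A=\begin{bmatrix}1+b&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&1\\0&0\end{bmatrix}.
\]
The choice $H=[2\ \ 1]$ gives $A_0=b-1$, $C_0=-1$ and $\Lambda(2)=2b-1<0$. Hence $\gamma^*>0$.

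Write $x_2-x_1=[\zeta\ \ \eta]^T$ and take $\zeta(0)\ne0$. For every admissible input,
\begin{equation}\label{lower}
\frac d{dt}\E\zeta^2=(2b-1)\E\zeta^2+\E(2\zeta+\eta)^2\ge(2b-1)\E\zeta^2 .
\end{equation}
During an outage $[t_0,t_0+1]$, the process $\eta$ is $\mathcal F_{t_0}$-measurable. Let $\hat\zeta(s)$ and $V(s)$ be the conditional mean and variance of $\zeta(t_0+s)$ given $\mathcal F_{t_0}$, and put $h(s)=\hat\zeta(s)+\eta(t_0+s)$. Then
\[
\hat\zeta'=b\hat\zeta+h,\qquad V'=(2b+3)V+h^2,\qquad V(0)=0 .
\]
By the Cauchy--Schwarz inequality,
\[
\big|\hat\zeta(1)-e^b\zeta(t_0)\big|^2=\Big|\int_0^1e^{b(1-s)}h(s)ds\Big|^2\le V(1)\int_0^1e^{-3(1-s)}ds\le\frac{V(1)}3 .
\]
It follows that $e^{2b}\zeta(t_0)^2\le\frac43\big(\hat\zeta(1)^2+V(1)\big)$, and so $\E\zeta(t_0+1)^2\ge\frac34e^{2b}\E\zeta(t_0)^2$. Together with \eqref{lower}, this shows that each period multiplies $\E\zeta^2$ by at least $\frac34e^{2b-(1-2b)\tau}$. This factor exceeds one when $b$ is close to $1/2$.
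\end{proof}

\section{Conclusion}\label{sec6}
For identical linear agents with common state-multiplicative noise, a fully distributed protocol with logarithmic gains attains every m.s. consensus rate available to admissible centralized control. The gains converge, and the directed graph may switch subject to Assumption \ref{ass}. The same argument gives sufficient conditions for other moments and for a.s. consensus without m.s. stabilizability. With an exchanged auxiliary variable, it also covers output feedback and control-dependent noise.

The achievable rates have been characterized only for $p=2$. Their characterization for other moments, sharp bounds on the transient in terms of the network size, and noisy relative measurements are left open.

\begin{thebibliography}{99}
\bibitem{li2013} Z. Li, W. Ren, X. Liu, and M. Fu, ``Consensus of multi-agent systems with general linear and Lipschitz nonlinear dynamics using distributed adaptive protocols,'' \emph{IEEE Trans. Autom. Control}, vol. 58, 2013.
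\bibitem{li2015} Z. Li, G. Wen, Z. Duan, and W. Ren, ``Designing fully distributed consensus protocols for linear multi-agent systems with directed graphs,'' \emph{IEEE Trans. Autom. Control}, vol. 60, 2015.
\bibitem{lv2016} Y. Lv, Z. Li, Z. Duan, and G. Feng, ``Novel distributed robust adaptive consensus protocols for linear multi-agent systems with directed graphs and external disturbances,'' arXiv:1511.01331.
\bibitem{lv2015} Y. Lv, Z. Li, Z. Duan, and J. Chen, ``Fully distributed adaptive output feedback protocols for linear multi-agent systems with directed graphs: A sequential observer design approach,'' arXiv:1511.01297.
\bibitem{sun2021} Z. Sun, A. Rantzer, Z. Li, and A. Robertsson, ``Distributed adaptive stabilization,'' arXiv:2105.14004.
\bibitem{wu2023} Y. Wu, S. Zheng, R. Xu, R. Wang, and Z. Xiang, ``Fully distributed consensus for high-order strict-feedback nonlinear multiagent systems with switched topologies,'' \emph{Kybernetika}, vol. 59, pp. 484--511, 2023.
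\bibitem{xu2026} H. Xu, B. Wang, S. Liu, C. Shen, X. Meng, and G. Wen, ``A network transformation mapping approach to synchronization of multi-agent systems with disconnected switching topologies,'' arXiv:2604.23203.
\bibitem{gu2020} H. Gu, K. Liu, and J. L\"u, ``Adaptive PI control for synchronization of complex networks with stochastic coupling and nonlinear dynamics,'' \emph{IEEE Trans. Circuits Syst. I}, vol. 67, 2020.
\bibitem{li2022} B. Li, G. Wen, Z. Peng, T. Huang, and A. Rahmani, ``Fully distributed consensus tracking of stochastic nonlinear multiagent systems with Markovian switching topologies via intermittent control,'' \emph{IEEE Trans. Syst., Man, Cybern., Syst.}, vol. 52, 2022.
\bibitem{hou2026} X. Hou, X. Zong, and Y. He, ``Fully distributed consensus control for stochastic multi-agent systems under undirected and directed topologies,'' arXiv:2603.13862.
\bibitem{liu2015} W. Liu and M. R\"ockner, \emph{Stochastic Partial Differential Equations: An Introduction}. Springer, 2015.
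\bibitem{ilchmann1993} A. Ilchmann, \emph{Non-Identifier-Based High-Gain Adaptive Control}. Springer, 1993.
\bibitem{moreau2004} L. Moreau, ``Stability of continuous-time distributed consensus algorithms,'' arXiv:math/0409010.
\bibitem{molchanov1989} A. P. Molchanov and Ye. S. Pyatnitskiy, ``Criteria of asymptotic stability of differential and difference inclusions encountered in control theory,'' \emph{Syst. Control Lett.}, vol. 13, 1989.
\bibitem{khasminskii2012} R. Khasminskii, \emph{Stochastic Stability of Differential Equations}, 2nd ed. Springer, 2012.
\bibitem{rami2000} M. Ait Rami and X. Y. Zhou, ``Linear matrix inequalities, Riccati equations, and indefinite stochastic linear quadratic controls,'' \emph{IEEE Trans. Autom. Control}, vol. 45, 2000.
\bibitem{yong1999} J. Yong and X. Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}. Springer, 1999.
\end{thebibliography}

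\end{document}
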